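# A Sharp Transition in the Sample Complexity of Free Boundaries in a Measure-Parameterized Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the obstacle problem on $(0,1)^d$, $d\ge2$, with forcing $\alpha t-\int h(y,\theta)\,\mu(d\theta)$ and a Dirichlet condition on the face $t=0$. The cost $h$ is continuous in $y$, Lipschitz in the type $\theta\in[0,1]^k$, and takes values in $[h_-,h_+]\subset(\alpha/2,\alpha)$. We determine up to constants, in the worst case over $h$, the minimax Hausdorff risk of estimating the free boundary from $N$ samples of $\mu$. If $2h_+-h_-\le\alpha$, the risk is $N^{-1/2}$ for every $k$. If $2h_+-h_->\alpha$, it is $N^{-1/2}$, $\sqrt{\log N/N}$ or $N^{-1/k}$ according as $k=1$, $k=2$ or $k\ge3$. In the second regime one continuous cost gives the lower bound for all $N$. For that cost, the uniform distance between two free-boundary graphs is comparable to the Wasserstein distance between the laws.

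## 1. Introduction

When an obstacle problem depends on a probability law, a Wasserstein stability estimate turns into a sampling bound for its free boundary. Such a bound deteriorates with the dimension of the type space. The policy itself converges at the rate $N^{-1/2}$, so it is unclear whether the deterioration is real.

Huang [11] proved bounds of this kind for thresholds in one space dimension, and named matching lower bounds as a further problem [11, Theorem 7.4 and Section 10]. In higher space dimension, stability is obtained there by assuming a stable nondegenerate defining function [11, Theorem 8.3]. The main example of [11] is a tax model with forcing $\alpha t-\int h\,d\mu$ and costs in $[h_-,h_+]$. The inequality $2h_+-h_-<\alpha$ appears in it as an optional restriction ensuring uniform transversality. The threshold is a linear function of one mean, and its sampling error is $O(N^{-1/2})$ with or without that restriction.

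We let the cost depend on further observable coordinates $y$. The line $2h_+-h_-=\alpha$ then becomes the exact boundary between dimension-free estimation and the full Wasserstein rate.

Quantitative stability of coincidence sets goes back to the square-root estimates of Caffarelli [7]. Blank [4] proved linear Hausdorff estimates for regular free boundaries, and Serfaty and Serra [19] computed their motion under smooth perturbations. Blank and LeCrone [5] allow rough, uniformly signed forcing, and control the measure of the symmetric difference. Abedin and Feldman [1] showed that oscillating obstacles can prevent Hausdorff convergence. Our upper bounds use monotonicity in one direction. In return they hold in the uniform norm, with constants independent of any modulus of continuity of the data.

On the statistical side, dimension-free rates for minimizers of strongly convex programs in Hilbert space are due to Milz [14]. They do not locate a zero set. Liang [12] and Niles-Weed and Rigollet [15] showed that estimating a Wasserstein distance is as hard as estimating the law, up to logarithmic factors. We also reduce to a scalar functional. Since the construction lets us choose that functional, no logarithm is lost.

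We prove four results.

1. The free boundary is always a continuous graph, and it is Wasserstein-Lipschitz in the uniform norm when the cost is Lipschitz in the type.
2. If $2h_+-h_-\le\alpha$, including equality, the empirical graph converges uniformly at rate $N^{-1/2}$ on any Polish type space. The same barrier gives a linear $L^p$-to-$L^\infty$ estimate for bounded, monotone, uniformly transversal forcings.
3. If $2h_+-h_->\alpha$, any compact family of uniformly Lipschitz moments of the law can, after an affine rescaling, be realized exactly as heights of the free boundary.
4. In that regime, for types in $[0,1]^k$, there is a cost for which the Wasserstein estimate can be reversed and no estimator improves on the Wasserstein rate.

Section 2 fixes the model and Section 3 describes its contact set. Sections 4 and 5 treat the two regimes, and Section 6 derives the minimax rates. The statistical lemma behind the lower bound is proved in Appendix A.

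## 2. Setting and assumptions

### 2.1. The model

Let $d\ge2$, $\Omega=(0,1)^d$ and $Y=[0,1]^{d-1}$. Write $x=(y,t)$. Fix $\alpha,\gamma>0$ and $\alpha/2<h_-<h_+<\alpha$, and let $(\Theta,d_\Theta)$ be a Polish space.

**Assumption 2.1 (Cost range).** The function $h:Y\times\Theta\to[h_-,h_+]$ is continuous in $y$ and measurable in $\theta$.

**Assumption 2.2 (Type-Lipschitz cost).** For a fixed $L>0$, every $h(y,\cdot)$ is $L$-Lipschitz.

For a law $\mu$, put $\bar h_\mu(y)=\int h(y,\theta)\,\mu(d\theta)$. The policy $u_\mu$ is the unique minimizer of
$$
\frac\gamma2\int_\Omega|\nabla u|^2-\int_\Omega q_\mu u,\qquad q_\mu(y,t)=\alpha t-\bar h_\mu(y),\tag{2.1}
$$
among nonnegative $u\in H^1(\Omega)$ with zero trace on $\{t=0\}$. The free boundary $\Gamma_\mu$ is the boundary of $\{u_\mu>0\}$ relative to $\overline\Omega$. This is the reduced problem of [11, Section 9] with an implementation cost that may depend on $y$. The tax ceiling imposed there stays inactive, by Lemma 3.2(i) below.

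Replacing $h$ by $h/\alpha$ and $u$ by $\gamma u/\alpha$, we take **$\alpha=\gamma=1$** from now on. Set
$$
\beta=2h_+-1,\qquad \ell=1-h_+,\qquad T=h_+=\beta+\ell .
$$
The condition $2h_+-h_-\le\alpha$ now reads $\beta\le h_-$.

We write $\mu_N$ for the empirical law of $N$ independent samples, $W_1$ for the 1-Wasserstein distance, $d_H$ for Hausdorff distance, and $\langle\cdot\rangle_E$ for the average over $E$. For $N\ge2$ let
$$
r_k(N)=\begin{cases}N^{-1/2},&k=1,\\ \sqrt{\log N/N},&k=2,\\ N^{-1/k},&k\ge3.\end{cases}
$$

### 2.2. Guide to the main results

| Result | Main assumptions | Conclusion |
|---|---|---|
| Theorem 3.3 | Assumptions 2.1, 2.2 | Wasserstein-Lipschitz graph |
| Theorem 4.3 | Assumption 2.1, $\beta\le h_-$ | uniform rate $N^{-1/2}$ |
| Theorem 4.4 | monotone transversal forcing | linear $L^p$ stability |
| Theorem 5.1 | $\beta>h_-$, compact $\Theta$ | moments realized as heights |
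| Theorem 6.2 | $\beta>h_-$, $\Theta=[0,1]^k$ | one cost that is hard for all $N$ |
| Theorem 6.3 | Assumptions 2.1, 2.2, $\Theta=[0,1]^k$ | minimax rates in both regimes |

## 3. Obstacle structure and Wasserstein stability

### 3.1. Comparison

Consider (2.1) with any bounded forcing $q$, and put $f=-q$. Reflect evenly in the lateral faces and in $\{t=1\}$. By uniqueness, the reflected minimizer solves the obstacle problem on $\mathbb T\times(0,2)$ with zero boundary values, where $\mathbb T=(\mathbb R/2\mathbb Z)^{d-1}$. We work on this cylinder. Data are always even about $t=1$, but need not be even in $y$.

By classical regularity [9, Chapter 1], $u\in W^{2,p}$ for all $p<\infty$. Hence $u\in C^1$, and
$$
\Delta u=f\,\mathbf 1_{\{u>0\}}\le f\quad\text{a.e.}\tag{3.1}
$$

**Lemma 3.1 (Comparison).** Let $0<s\le2$. Let $v\ge0$ be continuous on $\mathbb T\times[0,s]$, with $\Delta v\le f$ in distributions and $v\ge u$ on $\{t=s\}$. Then $v\ge u$. Moreover, the solutions for two right-hand sides $f,f'$ satisfy
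$$
\|u-u'\|_\infty\le C_d\|f-f'\|_{L^d}.\tag{3.2}
$$

*Proof.* On $\{u>v\}$ we have $u>0$, so $u-v$ is subharmonic there. It vanishes on the boundary of that set, which must therefore be empty.

For (3.2), compare $u'$ with $u+z$, where $-\Delta z=|f-f'|$ with zero boundary values. Use $\|z\|_\infty\le C_d\|f-f'\|_{L^d}$, and then exchange $u$ and $u'$. ∎

### 3.2. The threshold function

Let $\mathcal A=C(\mathbb T;[h_-,h_+])$. For $a\in\mathcal A$, let $u_a$ be the solution with $f=a(y)-t$ on $\{t\le1\}$. For a constant cost $c\in(1/2,1)$ the solution is, as in [11, Theorem 9.3],
$$
U_b(t)=\tfrac1{12}(t-b)_+^2\,[3(1-b)-2(t-b)],\qquad b=2c-1,\quad 0\le t\le1 .
$$

**Lemma 3.2 (Subgraph structure).** For $a\in\mathcal A$ the following hold on $\{0\le t\le1\}$.

(i) $\frac\ell6(t-\beta)_+^2\le U_\beta\le u_a\le U_{2h_--1}\le\frac1{12}$.

(ii) $\partial_tu_a\ge0$, and $\partial_tu_a\ge c_0:=\ell^2/4$ for $T\le t\le T+\ell/2$.

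(iii) $\{u_a=0\}=\{t\le b_a(y)\}$ for a function $b_a$ with $0<b_a\le\min\{\beta,a\}$.

*Proof.* Part (i) follows from Lemma 3.1 and the formula for $U_b$.

The continuous function $w=\partial_tu_a$ satisfies $-\Delta w=1$ in $\{u_a>0,\ t<1\}$ and vanishes on the boundary of this set. Hence $w\ge0$. The set contains the slab $\beta<t<1$, where the maximum principle gives $w\ge\frac12(1-t)(t-\beta)$. This proves (ii).

The subgraph property and the bounds $0<b_a\le\beta$ follow from (i) and (ii). If $a(y)<t<1$, then by (3.1) the nonnegative function $u_a$ is strictly superharmonic near $(y,t)$, so it is positive there. Thus $b_a\le a$. ∎

Since $u_a$ vanishes near $t=0$ and $t=2$, we extend it by zero to all $t\in\mathbb R$. The extension satisfies $|\Delta u_a|\le1$. We write $b_\mu$ for $b_{\bar h_\mu}$.

**Theorem 3.3 (Lipschitz stability of the graph).** For $a,a'\in\mathcal A$,
$$
\|b_a-b_{a'}\|_\infty\le C\|a-a'\|_\infty,\qquad C=C(d,h_+),\tag{3.3}
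$$
and $b_a$ is continuous. In particular $\Gamma_\mu$ is the graph of $b_\mu$. Under Assumptions 2.1 and 2.2,
$$
d_H(\Gamma_\mu,\Gamma_\nu)\le\|b_\mu-b_\nu\|_\infty\le CL\,W_1(\mu,\nu).\tag{3.4}
$$

*Proof.* We use the classical sliding argument. Put $\delta=A\|a-a'\|_\infty$ with $A\ge1$. If $\delta>\ell/2$, then $|b_a-b_{a'}|\le1\le2\delta/\ell$, which suffices.

Otherwise let $v(y,t)=u_a(y,t+\delta)$. For $0<t<T$ we have $\Delta v\le a-t-\delta\le a'-t$. On $\{t=T\}$, Lemma 3.2(ii) and (3.2) give $v\ge u_a+c_0\delta\ge u_{a'}$, provided $A=A(d,h_+)$ is large. Hence $u_{a'}\le v$, and so $b_{a'}\ge b_a-\delta$. Symmetry gives (3.3).

Applying (3.3) to the translates of $a$ shows that $b_a$ is continuous. Finally, $\|\bar h_\mu-\bar h_\nu\|_\infty\le LW_1(\mu,\nu)$. ∎

## 4. Dimension-free stability when $2h_+-h_-\le\alpha$

The uniform norm of $\bar h_{\mu_N}-\bar h_\mu$ can be comparable to $W_1(\mu_N,\mu)$, whereas its integral norms are $O(N^{-1/2})$. We therefore need to replace the right side of (3.3) by an integral norm.

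### 4.1. A barrier with a prescribed zero set

We flatten a translated solution near its zero set. We then spread the error in the forcing over balls that stay inside the positivity set. The ingredients are a standard gradient bound and classical balayage. The aim is close to that of the directional monotonicity arguments in [8] and the boundary Harnack inequalities with right-hand side in [18], but no flatness or Lipschitz property of the boundary is available here.

**Lemma 4.1 (Flattening and local sweeping).** Let $v\in C^1(\mathbb R^d;[0,1/2])$ be 2-periodic in $y$, with $|\Delta v|\le1$. Then $|\nabla v|^2\le Kv$ for some $K=K(d)\ge1$. Put
$$
\rho=\sqrt{v/K},\qquad S(x)=\{\xi:|x-\xi|<\rho(\xi)\}.
$$

(a) If $\xi\in S(x)$, then $\frac23\rho(x)<\rho(\xi)<2\rho(x)$. In particular $S(x)\subset B_{2\rho(x)}(x)$, and $S(x)$ is empty if $v(x)=0$.

(b) Let $m\ge0$ be bounded, measurable, periodic in $y$, and zero on $\{v=0\}$. There is a continuous periodic $z\ge0$, zero on $\{v=0\}$, such that
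$$
\Delta z=\widetilde m-m,\qquad \widetilde m(x)=\int_{S(x)}\frac{m(\xi)}{|B_{\rho(\xi)}|}\,d\xi .
$$

(c) Let $\tau:(0,1)\to(0,\infty)$ be $C^1$, with $s|\tau'(s)|/(1+\tau(s))^2$ bounded. Let $\Phi(s)=\int_0^s(1+\tau)^{-1}$. Then, in distributions,
$$
\Delta\Phi(v)\le\Big[\frac{\Delta v}{1+\tau(v)}+\frac{Kv|\tau'(v)|}{(1+\tau(v))^2}\Big]\mathbf 1_{\{v>0\}} .
$$

*Proof.* Harnack's inequality and the interior gradient estimate give $|\nabla v(x)|\le C(v(x)/s+s)$ for every $s>0$. Optimizing in $s$ proves the gradient bound. Thus $\rho$ is $\frac12$-Lipschitz, which gives (a).

For (b), define
$$
P(x)=\frac{\mathbf 1_{B_1}(x)}{d\,|B_1|}\int_{|x|}^1(s^{1-d}-s)\,ds .
$$
This function is nonnegative, integrable and radially nonincreasing, and $\Delta P=|B_1|^{-1}\mathbf 1_{B_1}-\delta_0$. Set
$$
z(x)=\int_{S(x)}m(\xi)\,\rho(\xi)^{2-d}P\Big(\frac{x-\xi}{\rho(\xi)}\Big)\,d\xi .
$$
By (a), $0\le z\le C\|m\|_\infty\rho^2$ and $\widetilde m\le C\|m\|_\infty$. Fubini's theorem gives $\Delta z=\widetilde m-m$. This is bounded, so $z$ has a continuous representative, which obeys the same bounds.

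For (c), apply the chain rule to $\Phi(v+\varepsilon)$. Both $\nabla v$ and $\Delta v$ vanish a.e. on $\{v=0\}$. The term $|\Phi''(v+\varepsilon)|\,|\nabla v|^2$ is bounded uniformly in $\varepsilon$. Let $\varepsilon\downarrow0$ by dominated convergence. ∎

### 4.2. The root-$N$ rate

**Theorem 4.2 (Stability in an exponential norm).** Suppose $\beta\le h_-$. Let $a,a'\in\mathcal A$ and $g=\sqrt{a-\beta}-\sqrt{a'-\beta}$. If $\eta>0$ and $\langle e^{g^2/\eta^2}\rangle_{\mathbb T}\le2$, then
$$
\|b_a-b_{a'}\|_\infty\le C\eta,\qquad C=C(d,h_+).
$$

*Proof.* We choose $\lambda>0$ small and then $A$ large, both depending only on $d$ and $h_+$. Put $\delta=A\eta$. As in Theorem 3.3, we may assume $\delta\le\ell/2$. Apply Lemma 4.1 with
$$
v(y,t)=u_a(y,t+\delta),\qquad \tau(s)=\lambda\delta\log\frac1s,\qquad m=\frac{g^2}{\tau(v)}\mathbf 1_{\{v>0\}} .
$$
The function $m$ is bounded because $v\le1/12$.

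*Step 1: the flattened solution.* Work in $0<t<T$. Write $s=t+\delta-\beta$ and $\tau=\tau(v)$. Where $v>0$ we have $\Delta v=(a-\beta)-s$, and
$$
\frac{a-\beta}{1+\tau}\le a'-\beta+\frac{g^2}\tau,\qquad \frac{-s}{1+\tau}\le-s+s_+\tau .
$$
The first inequality is Young's inequality applied to $(\sqrt{a'-\beta}+g)^2$.

If $s>0$, then $v\ge\ell s^2/6$ by Lemma 3.2(i). Hence
$$
s\tau\le\lambda\delta\,s\log\frac6{\ell s^2}\le C_1\lambda\delta,\qquad C_1=C_1(\ell).
$$
The last term in Lemma 4.1(c) is at most $K\lambda\delta$. Fix $\lambda\le c_0/2$ with $(C_1+K)\lambda\le\frac12$. Then
$$
\Delta\Phi(v)\le a'-t-\frac\delta2+m\qquad(0<t<T).\tag{4.1}
$$
This holds in the whole slab: where $v=0$ we have $t+\delta\le\beta\le a'$, so the right side is nonnegative.

*Step 2: the swept error.* Let $v(x)>0$, with $x=(y,t)$. Let $Q\subset\mathbb R^{d-1}$ be the cube with center $y$ and side $4\rho(x)<2$. Jensen's inequality gives
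$$
\langle g^2\rangle_Q\le\eta^2\log\frac{2|\mathbb T|}{|Q|}\le C\eta^2\log\frac1{v(x)} .
$$
For $\xi\in S(x)$ we have $v(\xi)\le4v(x)$. Since $v(x)\le1/12$, it follows that
$$
\tau(v(\xi))\ge\tfrac13\lambda\delta\log\frac1{v(x)} .
$$
The two logarithms cancel. By Lemma 4.1(a), for large $A$,
$$
\widetilde m(x)\le\frac{C\eta^2}{\lambda\delta}=\frac{C\delta}{\lambda A^2}\le\frac\delta2 .
$$
Also $\widetilde m=0$ on $\{v=0\}$. With (4.1), this shows that $V=\Phi(v)+z$ satisfies $\Delta V\le a'-t$ for $0<t<T$.

*Step 3: comparison.* We have $v-\Phi(v)\le\int_0^1\tau=\lambda\delta$. By Lemma 3.2(ii),
$$
V\ge u_a+c_0\delta/2\quad\text{on }\{t=T\}.
$$
On the other hand, $|a-a'|\le2|g|$ and $\|g\|_{L^d}\le C\eta$. Thus (3.2) gives $u_{a'}\le u_a+C\eta$. For large $A$, Lemma 3.1 yields $u_{a'}\le V$.

The function $V$ vanishes wherever $v$ does. Therefore $b_{a'}\ge b_a-\delta$. The hypothesis is symmetric in $a$ and $a'$, which completes the proof. ∎

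**Theorem 4.3 (Dimension-free empirical bound).** Suppose Assumption 2.1 holds and $\beta\le h_-$. For every $\mu$ and every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
$$
\|b_{\mu_N}-b_\mu\|_\infty\le C\sqrt{\frac{\log(2/\varepsilon)}N}.
$$
Consequently $\mathbb E\|b_{\mu_N}-b_\mu\|_\infty\le CN^{-1/2}$. The constants depend only on $d$ and $h_+$.

*Proof.* Fix $y$. The variables $h(y,\theta_i)-\beta$ lie in $[0,1]$. Let $M$ be their expectation and $\widehat M$ their sample mean, and put $g(y)=\sqrt{\widehat M}-\sqrt M$. Each variable has variance at most $M$.

If $|g(y)|\ge s$, then $|\widehat M-M|\ge x:=s\max\{s,\sqrt M\}$. Both $M$ and $x$ are at most $x^2/s^2$. Bernstein's inequality therefore gives a bound of Okamoto's type [16]:
$$
\mathbb P(|g(y)|\ge s)\le2\exp\Big(-\frac{Nx^2}{2M+2x/3}\Big)\le2e^{-3Ns^2/8}.
$$
Integrating the tail yields $\mathbb Ee^{Ng(y)^2/8}\le2$. By Fubini's theorem and Markov's inequality, $\langle e^{Ng^2/8}\rangle_{\mathbb T}\le2/\varepsilon$ with probability at least $1-\varepsilon$.

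On this event, Jensen's inequality gives $\langle e^{g^2/\eta^2}\rangle_{\mathbb T}\le2$ for $\eta^2=8\log_2(2/\varepsilon)/N$. Now apply Theorem 4.2. ∎

### 4.3. General transversal forcing

Under strict transversality the affine form of the forcing is unnecessary. The next theorem is an analogue of [11, Theorem 6.6] in dimension $d\ge2$. It assumes neither a defining function nor continuity of the data.

**Theorem 4.4 (Linear $L^p$ stability).** Fix $0<t_0<t_1<1$ and $\kappa\in(0,1]$. Let $q,q':\Omega\to[-1,1]$ be measurable, nondecreasing in $t$, and at most $-\kappa$ for $t\le t_1$. Suppose both minimizers vanish near $\{t=0\}$ and are positive on $Y\times(t_0,1]$. Then their contact sets are subgraphs of functions $b,b'$, and
$$
\sup_Y|b-b'|\le C\|q-q'\|_{L^p(\Omega)},\qquad p=dK/\kappa,\quad C=C(d,\kappa,t_0,t_1).
$$

*Proof.* Comparison gives $u\le t(2-t)/2\le1/2$. The function $w=\partial_tu$ is superharmonic in $\{u>0,\ t<1\}$ and zero on the boundary of that set. So $w\ge0$, and the contact set is a subgraph.

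For $t_0<t<t_1$ we have $\frac d{dt}\langle w\rangle_{\mathbb T}=\langle f\rangle_{\mathbb T}\ge\kappa$. Put $T'=(t_0+t_1)/2$. The weak Harnack inequality in $\mathbb T\times(t_0,1)$ then gives $w\ge c_1>0$ for $T'\le t\le t_1$.

Let $\delta=A\|q-q'\|_{L^p}$; we may assume $0<\delta\le t_1-T'$. Extend $u$ and $f-f'$ by zero outside $0<t<2$. Apply Lemma 4.1 with
$$
v=u(y,t+\delta),\qquad \tau(s)=\frac{c_1\delta}4s^{-\sigma},\qquad m=\frac{|f-f'|}{1+\tau(v)}\mathbf 1_{\{v>0\}},
$$
where $\sigma=\kappa/(2K)=d/(2p)$.

In $\{v>0,\ 0<t<T'\}$ we have $\Delta v\le f$ and $f'\ge\kappa$. Hence
$$
\Delta\Phi(v)\le f'+m-\frac\kappa2\,\frac{\tau(v)}{1+\tau(v)} .
$$
Hölder's inequality and Lemma 4.1(a) give
$$
\widetilde m\le\frac{C\|q-q'\|_{L^p}\,\rho^{-d/p}}{1+\tau(v)}\le\frac CA\,\frac{\tau(v)}{1+\tau(v)} .
$$
On $\{v=0\}$ we have $m=\widetilde m=0$. For large $A$, the function $V=\Phi(v)+z$ therefore satisfies $\Delta V\le f'$ in $0<t<T'$.

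Since $\sigma\le\frac12$, we have $v-\Phi(v)\le c_1\delta/2$. As $p\ge d$, estimate (3.2) gives $V\ge u+c_1\delta/2\ge u'$ on $\{t=T'\}$ for large $A$. Hence $b'\ge b-\delta$, and symmetry finishes the proof. ∎

## 5. Pinned free boundaries when $2h_+-h_->\alpha$

If $\beta>h_-$, a thin strip of low cost has positive forcing below the surrounding threshold $\beta$. The positivity set then sends a finger down the strip. By nesting strips, we force equality in the bound $b_a\le a$ at prescribed points, for all laws at once.

**Theorem 5.1 (Exact realization of moments).** Suppose $h_-<h_*<\beta$ and $\Theta$ is compact. Let $\mathcal F\subset C(\Theta;[h_-,h_*])$ be a nonempty compact family of $L$-Lipschitz functions. There exist a jointly continuous cost $h$ satisfying Assumptions 2.1 and 2.2, and points $y_\phi\in Y$ for $\phi\in\mathcal F$, such that for every law $\mu$,
$$
b_\mu(y_\phi)=\int\phi\,d\mu\quad(\phi\in\mathcal F),\qquad \min_Yb_\mu=\min_{\phi\in\mathcal F}\int\phi\,d\mu .\tag{5.1}
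$$

*Proof.* The cost will depend on $y$ only through $y_1$.

*Step 1: a tree of approximations.* Put $\varepsilon_n=2^{-n}(\beta-h_*)/5$. For $n\ge1$ choose a finite $\varepsilon_n$-net $\mathcal F_n\subset\mathcal F$. A node of level $n$ is a sequence $\omega=(\phi_1,\dots,\phi_n)$ with $\phi_j\in\mathcal F_j$ and $\|\phi_j-\phi_{j-1}\|_\infty\le3\varepsilon_j$ for $j\ge2$. Its parent $\omega^-$ omits the last entry. Define
$$
\varphi_\emptyset=h_+,\qquad \varphi_\omega=\phi_n+7\varepsilon_n .
$$
These functions are $L$-Lipschitz with values in $[h_-,h_+]$, and $\varphi_\omega\le\varphi_{\omega^-}$. More precisely, for $n\ge2$,
$$
4\varepsilon_n\le\varphi_{\omega^-}-\varphi_\omega\le10\varepsilon_n .\tag{5.2}
$$

*Step 2: nested strips.* Let $R_n=2+4/\varepsilon_n$. We use three profiles on $\mathbb R$.

- The even $C^{1,1}$ function $\psi_n\ge0$ is supported in $[-R_n,R_n]$. It satisfies $\psi_n''=-1$ for $|s|<2$ and $\psi_n''=\varepsilon_n/2$ for $2<|s|<R_n$.
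- The smooth function $\chi_n$ takes values in $[0,1]$. It equals $0$ for $s\le-3\varepsilon_n$ and $1$ for $s\ge-2\varepsilon_n$.
- The smooth function $\zeta$ takes values in $[0,1]$. It equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.

Start with $I_\emptyset=[1/4,3/4]$. At level $n$ choose centers $c_\omega$ and a width $w_n>0$, and set
$$
I_\omega=[c_\omega-w_n,\,c_\omega+w_n],\qquad J_\omega=[c_\omega-R_nw_n,\,c_\omega+R_nw_n].
$$
Each level is finite. We can therefore make the intervals $J_\omega$ of level $n$ pairwise disjoint, with $J_\omega\subset I_{\omega^-}$ and
$$
w_n^2\,\|\psi_n\|_\infty\|\chi_n''\|_\infty\le\varepsilon_n/2.\tag{5.3}
$$
Define $h_0=h_+$ and
$$
h_n(y,\theta)=h_{n-1}(y,\theta)+\sum_{|\omega|=n}(\varphi_\omega-\varphi_{\omega^-})(\theta)\,\zeta\Big(\frac{y_1-c_\omega}{w_n}\Big).
$$
By induction, $h_n=\varphi_\omega$ over $I_\omega$, and over $J_\omega$ it is a convex combination of $\varphi_\omega$ and $\varphi_{\omega^-}$. So each $h_n$ satisfies both assumptions. By (5.2), $h_n$ converges uniformly to a continuous $h$ that also satisfies them. Nothing chosen so far depends on $\mu$.

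*Step 3: supersolutions.* Fix $\mu$. Put $a_n=\int h_n\,d\mu$ and $m_\omega=\int\varphi_\omega\,d\mu$. Define
$$
V_\omega(y,t)=w_n^2\,\psi_n\Big(\frac{y_1-c_\omega}{w_n}\Big)\chi_n(t-m_\omega),\qquad
v_0=U_{\beta-2\varepsilon_0},\qquad v_n=v_{n-1}+\sum_{|\omega|=n}V_\omega .
$$
These functions are nonnegative and $C^{1,1}$. Their normal derivatives vanish on the lateral faces and at $t=1$, so they remain $C^{1,1}$ after reflection. By (5.3), $\Delta V_\omega\le\varepsilon_n$. We claim that
$$
\Delta v_n\le a_n-t-\varepsilon_n\quad\text{a.e. in }\Omega\qquad(n\ge0),\tag{5.4}
$$
$$
v_n=0\quad\text{if }y_1\in I_\omega\text{ and }t\le m_\omega-3\varepsilon_n\qquad(|\omega|=n\ge1).\tag{5.5}
$$
For $n=0$, (5.4) holds because $v_0$ is the solution for the constant cost $h_+-\varepsilon_0$.

Let $n\ge1$ and $|\omega|=n$. We first observe that
$$
v_{n-1}=0\quad\text{if }y_1\in J_\omega\text{ and }t\le m_\omega-2\varepsilon_n.\tag{5.6}
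$$
For $n=1$ this holds since $m_\omega-2\varepsilon_1\le h_*+5\varepsilon_1\le\beta-2\varepsilon_0$. For $n\ge2$, (5.2) gives $m_\omega-2\varepsilon_n\le m_{\omega^-}-3\varepsilon_{n-1}$, and we use (5.5) at level $n-1$.

Statement (5.5) at level $n$ follows from (5.6) and the definition of $\chi_n$. Inequality (5.4) is inherited outside the intervals $J_\omega$. Over $J_\omega$ there are three cases.

- Suppose $|y_1-c_\omega|>2w_n$. Then $a_n=a_{n-1}$, and $\Delta v_n\le(a_n-t-2\varepsilon_n)+\varepsilon_n$.
- Suppose $|y_1-c_\omega|<2w_n$ and $t>m_\omega-2\varepsilon_n$. Then $\Delta V_\omega=-1\le a_n-a_{n-1}$.
- Suppose $|y_1-c_\omega|<2w_n$ and $t<m_\omega-2\varepsilon_n$. Then (5.6) and $a_n\ge m_\omega$ give $\Delta v_n\le\varepsilon_n\le a_n-t-\varepsilon_n$.

In each case (5.4) holds, and the induction is complete.

*Step 4: the limit.* Lemma 3.1 gives $u_{a_n}\le v_n$. Hence $b_{a_n}\ge m_\omega-3\varepsilon_n$ over $I_\omega$. Let $M=\min_{\mathcal F}\int\phi\,d\mu$. Since $v_0$ and all the $V_\omega$ vanish for $t\le M$, we also have $b_{a_n}\ge M$ everywhere. By Theorem 3.3, $b_{a_n}\to b_\mu$ uniformly. In particular $b_\mu\ge M$.

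Given $\phi\in\mathcal F$, choose $\phi_n\in\mathcal F_n$ within $\varepsilon_n$ of $\phi$. Then each $\omega_n=(\phi_1,\dots,\phi_n)$ is a node. Let $y_\phi$ be a point whose first coordinate lies in all the nested intervals $I_{\omega_n}$. Then
$$
b_\mu(y_\phi)\ge\lim_n m_{\omega_n}=\int\phi\,d\mu=\bar h_\mu(y_\phi).
$$
Lemma 3.2(iii) gives the opposite inequality. Both identities in (5.1) follow. ∎

## 6. Empirical measures and minimax rates

In this section $\Theta=[0,1]^k$ with the Euclidean metric. An estimator is a measurable function of $N\ge2$ independent samples, and it may use the cost $h$. Estimators $\widehat\Gamma$ are nonempty compact sets.

**Lemma 6.1 (A hard maximum of moments).** There is a compact family $\mathcal G$ of 1-Lipschitz functions $[0,1]^k\to[-1,1]$ such that $F(\mu)=\max_{\phi\in\mathcal G}\int\phi\,d\mu$ satisfies
$$
\inf_{\widehat F}\sup_\mu\mathbb E|\widehat F-F(\mu)|\ge c_k\,r_k(N)\qquad\text{for all }N\ge2 .
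$$

The proof is in Appendix A.

**Theorem 6.2 (A free boundary that encodes the law).** Suppose $\beta>h_-$. There exist a jointly continuous cost $h$ satisfying Assumptions 2.1 and 2.2, and constants $c,C>0$, such that
$$
c\,W_1(\mu,\nu)\le\|b_\mu-b_\nu\|_\infty\le C\,W_1(\mu,\nu)\qquad\text{for all }\mu,\nu,\tag{6.1}
$$
$$
\inf_{\widehat\Gamma}\sup_\mu\mathbb E\,d_H(\widehat\Gamma,\Gamma_\mu)\ge c\,r_k(N)\qquad\text{for all }N\ge2.\tag{6.2}
$$
The same lower bound holds for estimating the single number $\min_Yb_\mu$.

*Proof.* Choose $0<s\le L$ with $h_*:=h_-+s(2+\sqrt k)<\beta$. Apply Theorem 5.1 to
$$
\mathcal F=\{h_-+s(1-\phi):\phi\in\mathcal G\}\ \cup\ \{h_-+s(2+\phi):\operatorname{Lip}\phi\le1,\ 0\le\phi\le\sqrt k\}.
$$
By Kantorovich–Rubinstein duality, the second family gives $\|b_\mu-b_\nu\|_\infty\ge sW_1(\mu,\nu)$. The upper bound in (6.1) is (3.4).

Every member of the first family lies below every member of the second. Hence
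$$
\min_Yb_\mu=h_-+s(1-F(\mu)),
$$
and Lemma 6.1 applies to this number. The lowest height of a compact set is 1-Lipschitz for $d_H$, which gives (6.2). ∎

**Theorem 6.3 (Sharp transition).** Let $d\ge2$ and $k\ge1$, and define
$$
\mathcal R_N=\sup_h\,\inf_{\widehat\Gamma}\,\sup_\mu\ \mathbb E\,d_H(\widehat\Gamma,\Gamma_\mu),
$$
where $h$ ranges over the costs satisfying Assumptions 2.1 and 2.2. Then, with constants independent of $N\ge2$,
$$
\mathcal R_N\asymp\begin{cases}N^{-1/2},&2h_+-h_-\le\alpha,\\[2pt] r_k(N),&2h_+-h_->\alpha.\end{cases}
$$
The empirical free boundary $\Gamma_{\mu_N}$ attains both rates. The same statements hold for estimating $b_\mu$ in the uniform norm.

*Proof.* In the first regime the upper bound is Theorem 4.3. For the lower bound take $h(y,\theta)=h_-+s\theta_1$ with $s=\min\{L,h_+-h_-\}$. Then $b_\mu=2h_--1+2s\int\theta_1\,d\mu$. Estimating a Bernoulli mean has minimax risk of order $N^{-1/2}$, by Le Cam's two-point bound.

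In the second regime the lower bound is Theorem 6.2. The upper bound follows from (3.4) and the known estimate $\mathbb EW_1(\mu_N,\mu)\le C_kr_k(N)$, valid for every law on $[0,1]^k$ [6].

Both upper bounds are in the uniform norm, and both lower bounds concern $\min_Yb_\mu$. They therefore apply to either loss. ∎

**Remark 6.4 (The policy).** In both regimes, (3.2) and Hoeffding's inequality give $\mathbb E\|u_{\mu_N}-u_\mu\|_\infty\le CN^{-1/2}$. The slow rate belongs to the free boundary alone.

**Remark 6.5 (Regularity of the cost).** The costs $h_n$ in Theorem 5.1 are smooth in $y$ and converge uniformly. By (3.3), Theorem 6.3 remains true when the supremum is restricted to costs that are smooth in $y$.

For $k\ge2$, however, a single cost that is hard for all $N$ cannot be Hölder in $y$ uniformly in $\theta$. For such a cost, Dudley's entropy bound gives $\mathbb E\|\bar h_{\mu_N}-\bar h_\mu\|_\infty=O(N^{-1/2})$, with a constant depending on the Hölder norm.

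## 7. Discussion and outlook

In this model, the Wasserstein route of [11] loses no more than a constant in the worst case once $d\ge2$ and $2h_+-h_->\alpha$. For $k\ge3$, its exponent $1/k$ is then optimal among all estimators. When $2h_+-h_-\le\alpha$, the type dimension has no effect on the rate, however rough the continuous cost.

The difference lies in the sign of the forcing below the height $\beta$. If the forcing is nonpositive there, a perturbation on a small set can be spread over nearby balls and absorbed by flattening the solution. If it can be positive, an arbitrarily thin strip creates its own part of the positivity set, and the tip of that part records a moment of the law.

The lower-bound constant in Theorem 6.2 tends to zero as $2h_+-h_-\downarrow\alpha$. We have not determined the risk when the excess $2h_+-h_--\alpha$ shrinks with $N$. We also make no claim that the exponent $p$ in Theorem 4.4 is optimal.

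## Appendix A. Proof of Lemma 6.1

For $k=1$, let $\mathcal G$ consist of the function $\theta\mapsto\theta$ and use the Bernoulli bound above. Assume now that $k\ge2$.

The argument combines three known ideas. Random properties are hard to test [10]. A mixture over a random codebook approximates the full mixture [20]. In dimension two, multiscale test functions gain a factor $\sqrt{\log N}$ [2], and they can be made Lipschitz by truncation [3].

*Step 1: tools.* Take a tensor-product Daubechies wavelet $\Psi\in C^2_c(\mathbb R^k)$ with support in $[0,R]^k$, where $R$ is a power of two. The functions $\Psi_{l,i}=2^{kl/2}\Psi(2^l\cdot-i)$, for $l\ge0$ and $i\in\mathbb Z^k$, are orthonormal and have mean zero. Put $Q_{l,i}=2^{-l}(i+[0,1)^k)$. The wavelet characterization of Sobolev spaces [13, Chapter 6] gives
$$
\Big\|\sum c_{l,i}\Psi_{l,i}\Big\|_{W^{1,4}}\le C\Big\|\Big(\sum4^l2^{kl}c_{l,i}^2\mathbf 1_{Q_{l,i}}\Big)^{1/2}\Big\|_{L^4},
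\qquad \sum4^l\Big(\int e\,\Psi_{l,i}\Big)^2\le C\|e\|_{H^1}^2.\tag{A.1}
$$

We also use Lipschitz truncation [17]. For $\phi^0\in W^{1,4}(\mathbb R^k)$ and $\Lambda>0$, there is a function $\phi$ with
$$
\|\phi\|_{W^{1,\infty}}\le C\Lambda,\qquad|\{\phi\ne\phi^0\}|\le C\Lambda^{-4}\|\phi^0\|_{W^{1,4}}^4 .
$$
Hölder's inequality on the exceptional set then gives
$$
\|\phi-\phi^0\|_{H^1}\le C\Lambda^{-1}\|\phi^0\|^2_{W^{1,4}}.\tag{A.2}
$$

*Step 2: laws and test functions.* For $2^l\ge R$ let $E_l=R\mathbb Z^k\cap[0,2^l)^k$ and $n_l=|E_l|=(2^l/R)^k$. The functions $\Psi_{l,i}$, $i\in E_l$, have nonoverlapping supports in $[0,1]^k$.

For large $j$ put $N_j=2^{kj}$, and define a group of levels $G_j\subset(j/4,j]$:

- If $k\ge3$, let $G_j=\{j\}$.
- If $k=2$, let $G_j=\{2^s,\dots,2^{s+1}-1\}$, where $2^{s+1}\le j<2^{s+2}$.

Any two groups are equal or disjoint, and $4^{-l}n_l$ is constant on each group.

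Fix $0<\epsilon\le\min\{1/8,\,1/(4\|\Psi\|_\infty)\}$. For a sign array $\sigma=(\sigma_l)_{l\in G_j}$ with blocks $\sigma_l\in\{\pm1\}^{E_l}$, set
$$
p_{j,\sigma}=1+\frac\epsilon{\sqrt{N_j}}\sum_{l\in G_j}\sum_{i\in E_l}\sigma_{l,i}\Psi_{l,i},\qquad
\phi^0_\sigma=\frac1{\sqrt{|G_j|}}\sum_{l\in G_j}\frac{2^{-l}}{\sqrt{n_l}}\sum_{i\in E_l}\sigma_{l,i}\Psi_{l,i}.
$$
Since $\sum_{l\le j}2^{kl/2}\le2\sqrt{N_j}$, each $p_{j,\sigma}$ is a probability density on the cube and is at least $1/2$. The same holds if one block is deleted. Define
$$
D_j=\epsilon\Big(N_j^{-1}\sum_{l\in G_j}4^{-l}n_l\Big)^{1/2}\asymp r_k(N_j).
$$
If $\sigma$ and $\sigma'$ are both indexed by $G_j$, orthonormality gives
$$
\int\phi^0_\sigma\,p_{j,\sigma'}=\frac{D_j}{|G_j|}\sum_{l\in G_j}\frac{\sigma_l\cdot\sigma_l'}{n_l}.\tag{A.3}
$$
The integral is zero if $\sigma$ is indexed by a different group.

The square function of $\phi^0_\sigma$ in (A.1) is at most $R^{k/2}\mathbf 1_{[0,1]^k}$, so $\|\phi^0_\sigma\|_{W^{1,4}}\le C$. Truncate $\phi_\sigma^0$ at level $\Lambda$, restrict it to the cube, and subtract its mean. Call the result $\phi_\sigma$. Cauchy–Schwarz, (A.1) and (A.2) give
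$$
\Big|\int(\phi_\sigma-\phi_\sigma^0)\,p_{j,\sigma'}\Big|=\Big|\int(\phi_\sigma-\phi_\sigma^0)(p_{j,\sigma'}-1)\Big|\le\frac{CD_j}\Lambda\le\frac{D_j}8\tag{A.4}
$$
for a fixed large $\Lambda=\Lambda(k)$. This holds whichever group indexes $\sigma$.

*Step 3: the functional.* Independently for each $l$, draw a list $\mathcal C_l$ of $M_l=\lceil e^{n_l/16}\rceil$ independent uniform vectors in $\{\pm1\}^{E_l}$. Let $\mathcal G$ be the uniform closure of all $\phi_\sigma$ whose blocks belong to these lists, over all groups. Its members are uniformly bounded and uniformly Lipschitz, so $\mathcal G$ is compact. Dividing by a constant at the end gives the normalization in the lemma.

Consider two priors on the arrays $\sigma'$ indexed by $G_j$, both with independent blocks. Under $\pi_j^1$, block $l$ is uniform on the list $\mathcal C_l$. Under $\pi^0_j$, it is uniform on $\{\pm1\}^{E_l}$.

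Under $\pi_j^1$ we may take $\sigma=\sigma'$ in (A.3) and (A.4). Hence
$$
F(p_{j,\sigma'})\ge\tfrac78D_j .\tag{A.5}
$$
Under $\pi^0_j$, for any fixed lists, Hoeffding's inequality shows that $\sigma_l\cdot\sigma'_l\le n_l/2$ for all $l\in G_j$ and all $\sigma_l\in\mathcal C_l$, except with probability at most $\sum_{l\in G_j}M_le^{-n_l/8}=o(1)$. Outside that exceptional event,
$$
F(p_{j,\sigma'})\le\tfrac58D_j .\tag{A.6}
$$

*Step 4: the priors are indistinguishable.* Let $P_j^1$ and $P_j^0$ be the mixture densities of $N_j$ samples under the two priors. We pass from one prior to the other one block at a time.

When changing block $l$, condition on all other blocks; they are independent of $\mathcal C_l$. Let $p\ge1/2$ be the density with block $l$ deleted. For every value of that block,
$$
\int\frac{(p_{j,\sigma'}^{\otimes N_j})^2}{p^{\otimes N_j}}=\Big(1+\int\frac{(p_{j,\sigma'}-p)^2}p\Big)^{N_j}\le e^{2\epsilon^2n_l}\le e^{n_l/32}.
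$$
The mixture over $\mathcal C_l$ is thus an average of $M_l$ independent random elements of $L^2(1/p^{\otimes N_j})$, each of squared norm at most $e^{n_l/32}$. Their common mean is the mixture over all values of the block. By Cauchy–Schwarz, the expected $L^1$ distance between these two mixtures is at most
$$
\big(e^{n_l/32}/M_l\big)^{1/2}\le e^{-n_l/64}.
$$
Averaging over the other blocks and using the triangle inequality,
$$
\sum_j\mathbb E\|P_j^1-P_j^0\|_{L^1}\le\sum_j\sum_{l\in G_j}e^{-n_l/64}<\infty .
$$
We may therefore fix the lists once and for all so that $\|P_j^1-P_j^0\|_{L^1}\to0$.

*Step 5: conclusion.* For any estimator $\widehat F$ based on $N_j$ samples,
$$
P_j^1\big(\widehat F\le\tfrac34D_j\big)+P_j^0\big(\widehat F>\tfrac34D_j\big)\ge1-o(1).
$$
By (A.5) and (A.6), under one of the priors the error is at least $D_j/8$ with probability at least $1/3$, once $j$ is large. The minimax risk at $N_j$ is then at least $D_j/24$.

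The minimax risk is nonincreasing in $N$, and $r_k(N_{j+1})\asymp r_k(N_j)$. The bound therefore extends to every $N\ge2$. ∎
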